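# Optimal margin exponents for private and non-private random decision trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a learner can compete with a forest of completely random decision trees of height $h$ that classifies by threshold averaging. The benchmark, due to Bojarski, Choromanska, Choromanski and LeCun, is the fraction of points on which the infinite forest has margin below $\delta$. Known margin bounds add a term proportional to $\delta^{-2}$ to a constant multiple of this benchmark. We determine the optimal additive term. For $n$ points and $(\eta,\beta)$-differential privacy with $\eta e^{-1/\delta^2}\le\beta\le\eta\delta^2$, it is

$$\Theta\!\left(\frac{2^h\,\log^{1/3}(\eta/\beta)}{\eta\, n\,\delta^{4/3}}\right)$$

for both the empirical and the generalization error, whenever this expression is at most $1$. Without privacy, the optimal term for the generalization error is $\Theta(2^h/(n\delta))$. The lower bounds hold for all learning algorithms and at every height. The upper bounds are attained by a multilevel noisy forest followed by a small correction forest.

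## 1. Introduction

A random decision tree chooses its splits without looking at the data, so only the counters in its leaves need protection. Under *threshold averaging*, a forest averages the label frequencies of the leaves containing a point and compares the result with $1/2$. Bojarski, Choromanska, Choromanski and LeCun [1] analyzed this rule through the *weight* of a point, which is the expected frequency of its own label in its leaf. Their bounds compare the error with $1-\mu$, where $\mu$ is the fraction of points of weight at least $\frac12+\delta$.

Their analysis exposes a tension. Resolving a margin $\delta$ takes about $\delta^{-2}$ trees, and each additional tree increases the noise that all the others must carry. We ask how much of the resulting cost is unavoidable for an arbitrary algorithm.

The natural guess is that $n\approx 2^h/(\eta\delta^2)$ points are needed. The forest is a linear classifier with geometric margin about $\delta2^{-h/2}$, and private halfspace learning has this complexity at that margin. The guess is wrong, because the coefficients of the forest are themselves averages of the data. Write $\Lambda=\ln(\eta/\beta)$. The additive error terms are as follows.

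| Setting | From known margin bounds | Optimal (this paper) |
|---|---|---|
| No privacy | $\tilde O\big(2^h/(n\delta^2)\big)$ | $\Theta\big(2^h/(n\delta)\big)$ |
| $(\eta,\beta)$-privacy, $2\ln\frac1\delta\le\Lambda\le\delta^{-2}$ | $\tilde O\big(2^h/(\eta n\delta^2)\big)$ | $\Theta\big(2^h\Lambda^{1/3}/(\eta n\delta^{4/3})\big)$ |

Our main result is the lower bound in the second row. In the hard dataset, many points owe their margin to rare visits to small leaves. The frequencies in these leaves are controlled by a small group of other points. An accurate classifier must either expose that group or reconstruct the frequencies from individual labels. Balancing the two costs produces the exponent $4/3$.

The matching algorithm combines the same two operations. It reads large leaves directly and fits the remaining error from labels.

Section 2 reviews related work, and Section 3 fixes the model. Section 4 gives the algorithm and Section 5 states the results. The error bounds are proved in the supplementary material.

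## 2. Prior work

Completely random decision trees were studied by Fan et al. [2] and made private by Jagannathan et al. [3]. The weight-based analysis is from [1]. Later work changed how leaves are labeled [4], how splits are chosen [5], and how trees are pruned [6]. To our knowledge, none of these papers determines the optimal dependence on the margin.

The strongest earlier guarantees we know for this benchmark come from halfspaces. Nguyen, Ullman and Zakynthinou [7] privately learn a halfspace of margin $\gamma$ to constant error from $\tilde O(1/(\eta\gamma^2))$ points. They also prove a matching lower bound for $\beta=0$. Bun, Carmosino and Sorrell [8] obtain a similar upper bound by boosting. Bassily, Mohri and Suresh [9] allow points that violate the margin.

To apply these results, map a point to the vector of its leaf indicators, scaling each tree by the square root of its probability. This is a unit vector, and the forest is a linear function of norm at most $2^{h/2}$. That gives the middle column of the table.

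We use several established techniques.

- Approximating a vote by sampling its voters goes back to Schapire et al. [10]. Telescoping over levels of accuracy is multilevel Monte Carlo [11].
- Second forests fitted to residuals [12] and refitted leaves [13] are known in non-private learning.
- Our selection step is the exponential mechanism [14], with a PAC-Bayesian analysis [15]. Its efficient substitute is noisy gradient descent [16].
- The lower bound uses fingerprinting [17, 18] in its score-function form [19]. Duplicating records to capture the dependence on $\beta$ is due to Steinke and Ullman [20]. Passing from datasets to distributions by resampling follows [21].

The new ingredients are a hard dataset whose own forest supplies the margin, and the combination of multilevel noise with leaf-dependent correction steps.

## 3. Preliminaries

### 3.1 Differential privacy

Throughout, $0<\eta\le1$ and $\Lambda=\ln(\eta/\beta)\ge1$. The letter $C$ denotes absolute constants. The symbols $Z,Z'$ denote fresh standard Gaussian variables or vectors.

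**Definition 3.1.** An algorithm $\mathcal K$ is *$(\eta,\beta)$-differentially private* if
$$\mathbb P(\mathcal K(S)\in O)\le e^\eta\,\mathbb P(\mathcal K(S')\in O)+\beta$$
for all events $O$ and all datasets $S,S'$ of size $n$ that differ in one position.

Put $\bar\beta=\beta/(e^\eta-1)\le e^{-\Lambda}$. The definition is equivalent to the case $r=1$ of

$$\mathbb P(\mathcal K(S)\in O)+\bar\beta\le e^{r\eta}\big(\mathbb P(\mathcal K(S')\in O)+\bar\beta\big).\tag{1}$$

By iteration, (1) holds for datasets that differ in $r$ positions.

Privacy parameters add under adaptive composition. If a score changes by at most $1$ when one record changes, then reweighting a fixed prior by $e^{-\tau\cdot\text{score}}$ and sampling is $(2\tau,0)$-private [14].

**Lemma 3.1.** *Answer adaptively chosen queries of $\ell_2$-sensitivities $\Delta_i$ with Gaussian noise of standard deviations $\sigma_i$, where these numbers are fixed in advance. If $\nu^2:=\sum_i\Delta_i^2/\sigma_i^2\le\eta^2/(36\Lambda)$, the answers are $(\eta/2,\beta/2)$-private.*

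*Proof.* By Gaussian composition [22], the answers satisfy every $(\varepsilon,\beta')$ privacy inequality that holds between $N(0,1)$ and $N(\nu,1)$. The privacy loss of that pair is $\nu^2/2+\nu Z$. At $\varepsilon=\eta/2$, the required $\beta'$ is therefore
$$\mathbb E\big(1-e^{\eta/2-\nu^2/2-\nu Z}\big)_+\le\nu\,\mathbb E\big(Z-\tfrac{\eta}{4\nu}\big)_+\le\nu e^{-\eta^2/(32\nu^2)}\le\beta/2.\qquad\square$$

### 3.2 The model

Points lie in $\{0,1\}^m$ and labels in $\{-1,1\}$. A random tree $T$ is complete, with height $h$ and $L=2^h$ leaves. Each inner node tests an independent, uniformly random attribute. Hence the leaf $l_T(x)$ of a fixed point $x$ is distributed as the set of points agreeing with $x$ on $h$ independent uniform attributes.

For a distribution $\mathcal D$, let $f^*_l$ be the mean label in leaf $l$, or $0$ if the leaf has no mass. The score of the infinite forest is
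$$F(x)=\mathbb E_T\,f^*_{l_T(x)}.$$
The weight of $(x,y)$ in the sense of [1] is $(1+yF(x))/2$. Thus, for $0<\delta<1/2$,
$$\mu=\mathbb P_{(x,y)\sim\mathcal D}\big(yF(x)\ge2\delta\big).$$

We write $err(H)$ for the error of a classifier $H$ under $\mathcal D$, and consider two modes.

- **Empirical mode.** The input is a fixed dataset $S$ of size $n$, and $\mathcal D$ is uniform on $S$. The error of the output is denoted $err_1$.
- **Generalization mode.** The input is $S\sim\mathcal D^n$ with $n\ge2$. The error of the output is denoted $err_2$.

The upper bounds use only that $T$ is a data-independent random partition into at most $L$ cells. They therefore also cover continuous attributes.

## 4. Algorithms

In the empirical mode put $S_1=S_2=S$. In the generalization mode split $S$ into halves $S_1,S_2$. Let $n_l$ and $s_l$ be the number and the label sum of the points of $S_1$ in leaf $l$. Let $\psi(a,s)$ be $s/a$ clipped to $[-1,1]$, with $\psi(0,s)=0$.

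> **Algorithm 1: Corrected random forest**
>
> **Input:** $S_1,S_2$, height $h$, integer $k\ge1$, noise level $\sigma\ge1$, and $\tau\in(0,1]$.
>
> **Base forest.** Let $J\ge0$ be the least integer with $2^J\sigma\ge n$. For each level $j=0,\dots,J$, draw $3^jk$ random trees. For each of their leaves publish $Y_l=(n_l,s_l)+2^j\sigma Z$, and store
> $$V_l=\begin{cases}\psi(Y_l)-\psi(Y_l+\sqrt3\,2^j\sigma Z')&j<J,\\ \psi(Y_l)&j=J.\end{cases}$$
> Let $G(x)$ be the sum over $j$ of the average of $V_l$ over the level-$j$ leaves containing $x$.
>
> **Correction forest.** Draw $k$ more trees. For each of their leaves publish $\tilde n_l=n_l+\sigma Z$, and set $u_l=\sqrt{\sigma/(|\tilde n_l|+\sigma)}$. For a vector $z$ indexed by these $kL$ leaves, define
> $$R_z(x)=\frac1k\sum_{l\ni x}u_lz_l,\qquad H_z=\operatorname{sign}(G+R_z).$$
>
> **Selection.** Let $\mathrm{mis}(z)$ count the mistakes of $H_z$ on $S_2$. Draw $z\in\mathbb Z^{kL}$ with probability proportional to $2^{-\|z\|_1}e^{-\tau\,\mathrm{mis}(z)}$.
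>
> **Output:** $H_z$.

The expectations of the levels telescope. So $G$ is an unbiased estimate of an infinite forest whose counters carry noise of size only $\sigma$. The variance bound for level $j$ decays as $(2/3)^j$, and its privacy cost decays as $(3/4)^j$.

## 5. Theoretical results

We first state two results behind all the upper bounds. The first says that a correction described by $O(1)$ bits per leaf, on average, recovers the score $F$.

**Theorem 5.1.** *In either mode there is a random integer vector $z^*$, determined by $\mathcal D$, $S_1$, the two forests and auxiliary coins, such that for an independent point $X$ from $\mathcal D$,*
$$\mathbb E\|z^*\|_2^2\le57kL,\qquad \mathbb E\big(G(X)+R_{z^*}(X)-F(X)\big)^2\le\frac{245\,\sigma L}{k|S_1|}.$$

An ordinary forest of $k$ trees can have variance of order $1/k$. Theorem 5.1 gains a factor of order $\sigma L/n$.

**Theorem 5.2.** *Let $\mathcal E=\frac{2^h}{n}\big(\frac{\sigma}{k\delta^2}+\frac k\tau\big)$. Algorithm 1 satisfies*
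$$\mathbb E\,err_1\le1-\mu+C\mathcal E,\qquad\mathbb E\,err_2\le(1+\tau)(1-\mu)+C\mathcal E.$$

### 5.1 Non-differentially-private setting

**Theorem 5.3.**

*(a) With $\sigma=\tau=1$ and $k=\lceil1/\delta\rceil$, Algorithm 1 satisfies*
$$\mathbb E\,err_2\le2(1-\mu)+C\,\frac{2^h}{n\delta}.$$

*(b) For all $h,n$ and $\delta\le1/16$ there is an $m$ such that every learner has, on some distribution with $\mu=1$,*
$$\mathbb E\,err_2\ge\frac1{256}\min\Big\{1,\frac{2^h}{n\delta}\Big\}.$$

An uncorrected forest does not achieve (a), even with infinitely many trees. Take $h=1$ and three attributes, two of them constant. Let the third separate a positive point of mass $\frac14+\frac32\delta$ from a negative point carrying the remaining mass. Then $\mu=1$ for $\delta\le1/6$. The trained forest misclassifies the positive point whenever its sample frequency is below $1/4$, which has constant probability for $n\le\delta^{-2}$.

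### 5.2 Differentially-private setting

We first check that Algorithm 1 is $(\eta,\beta)$-private when

$$\sigma=27\sqrt{k\Lambda}/\eta,\qquad\tau=\eta/4.\tag{2}$$

*Proof.* Replacing a record changes the counters of one tree by at most $2$ in Euclidean norm. For the two forests together,
$$\nu^2\le\frac{4k}{\sigma^2}\Big(1+\sum_{j\ge0}(3/4)^j\Big)=\frac{20k}{\sigma^2}\le\frac{\eta^2}{36\Lambda}.$$
By Lemma 3.1 they are $(\eta/2,\beta/2)$-private. Given the forests, the selection step is $(\eta/2,0)$-private. $\square$

Define
$$\alpha=\frac{2^h\,\Lambda^{1/3}}{\eta\,n\,\delta^{4/3}}.$$

**Theorem 5.4.** *With (2) and $k=\lceil\Lambda^{1/3}\delta^{-4/3}\rceil$, Algorithm 1 is $(\eta,\beta)$-private and satisfies*
$$\mathbb E\,err_1\le1-\mu+C\alpha,\qquad\mathbb E\,err_2\le(1+\eta/4)(1-\mu)+C\alpha.$$

Our main theorem shows that $\alpha$ is optimal in all five parameters. This remains true if the benchmark is multiplied by any constant.

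**Theorem 5.5.** *For every $\Gamma\ge1$ there are $c,\delta_0>0$ with the following property. Suppose that*
$$h\ge1,\qquad \delta\le\delta_0,\qquad 2\ln(1/\delta)\le\Lambda\le\delta^{-2},\qquad\alpha\le1.$$
*Then there is an $m\le h2^h/(c\delta^2)$ such that every $(\eta,\beta)$-private learner has*

*(a) $\mathbb E\,err_1\ge\Gamma(1-\mu)+c\alpha$ on some dataset, and*

*(b) $\mathbb E\,err_2\ge\Gamma(1-\mu)+c\alpha$ on some distribution.*

The learner may output any classifier and use unlimited time. For smaller $\beta$, including $\beta=0$, the theorem applies with $\Lambda=\delta^{-2}$. So the polynomial improvement over the halfspace bounds requires approximate privacy.

Theorem 5.5 also shows that [1, Theorem 5.6] needs an additive term. With $\sqrt n$ trees and the other parameters fixed, that statement would give $\mathbb E\,err_1\le1-\mu+e^{-\Omega(\sqrt n)}$. Its proof assumes that discarding small leaves changes every weight only slightly, which is true only on average.

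We do not know how to run the selection step efficiently. For the empirical error, the same margin exponent is achievable in polynomial time against a hinge-loss benchmark.

**Theorem 5.6.** *There is an $(\eta,\beta)$-private algorithm, using a number of arithmetic operations and random samples polynomial in $n,m,2^h,1/\delta$, with*
$$\mathbb E\,err_1\le\mathbb E_{\mathcal D}\Big(2-\frac{yF(x)}\delta\Big)_++C\,\frac{2^h\sqrt\Lambda}{\eta\,n\,\delta^{4/3}}.$$
*The first term vanishes when $\mu=1$.*

## 6. Conclusions

Competing with threshold averaging has margin exponent $1$ without privacy and $4/3$ with approximate privacy. The factor $2^h$ is necessary in both settings. Our bounds are tight up to constants, which we have not optimized. It remains open whether the full guarantee of Theorem 5.4 can be achieved in polynomial time.

## References

[1] M. Bojarski, A. Choromanska, K. Choromanski, Y. LeCun. Differentially- and non-differentially-private random decision trees. arXiv:1410.6973.

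[2] W. Fan, H. Wang, P. Yu, S. Ma. Is random model better? On its accuracy and efficiency. ICDM, 2003.

[3] G. Jagannathan, K. Pillaipakkamnatt, R. Wright. A practical differentially private random decision tree classifier. *Transactions on Data Privacy*, 2012.

[4] S. Fletcher, M. Z. Islam. Differentially private random decision forests using smooth sensitivity. arXiv:1606.03572.

[5] S. Consul, S. Williamson. Balance is key: private median splits yield high-utility random trees. arXiv:2006.08795.

[6] C. Lebeda, D. Erb, T. Cebere, A. Bellet. Lumberjack: better differentially private random forests through heavy hitter detection in trees. arXiv:2605.22756.

[7] H. Nguyen, J. Ullman, L. Zakynthinou. Efficient private algorithms for learning large-margin halfspaces. arXiv:1902.09009.

[8] M. Bun, M. Carmosino, J. Sorrell. Efficient, noise-tolerant, and private learning via boosting. arXiv:2002.01100.

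[9] R. Bassily, M. Mohri, A. T. Suresh. Differentially private learning with margin guarantees. arXiv:2204.10376.

[10] R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin. *Annals of Statistics*, 1998.

[11] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[12] I. Ghosal, G. Hooker. Boosting random forests to reduce bias; one-step boosted forest and its variance estimate. arXiv:1803.08000.

[13] S. Buschjäger, K. Morik. Improving the accuracy-memory trade-off of random forests via leaf-refinement. arXiv:2110.10075.

[14] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[15] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

[16] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization. FOCS, 2014.

[17] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

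[18] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[19] T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.

[20] T. Steinke, J. Ullman. Between pure and approximate differential privacy. arXiv:1501.06095.

[21] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. arXiv:1504.07553.

[22] J. Dong, A. Roth, W. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society B*, 2022.

---

# Supplementary Material

## 7. Empirical and generalization errors

### 7.1 Preliminaries

Let $f_l=s_l/n_l$, with $f_l=0$ for an empty leaf, and put $\omega_l=\sigma/(n_l+\sigma)$. In both modes,

$$\mathbb E\,\omega_{l_T(X)}\le\sigma L/|S_1|.\tag{3}$$

In the empirical mode this follows by summing $(n_l/n)\omega_l\le\sigma/n$ over the leaves. In the generalization mode, $n_l$ is binomial with success probability $\mathcal D(l)$. Hence $\mathcal D(l)\,\mathbb E\frac1{n_l+1}\le1/|S_1|$, and (3) follows from $\omega_l\le\sigma/(n_l+1)$.

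**Lemma 7.1.** *For every leaf and every $j\ge0$,*
$$\mathbb E_Z\big(\psi((n_l,s_l)+2^j\sigma Z)-f_l\big)^2\le12\cdot2^j\omega_l.$$

*Proof.* Put $\sigma'=2^j\sigma$. Let $(e,e')$ be the noise and $\psi$ the resulting value. The number $\psi$ minimizes $|v(n_l+e)-(s_l+e')|$ over $v\in[-1,1]$, and $v=f_l$ gives at most $|e|+|e'|$. Consequently
$$n_l|\psi-f_l|\le2|e|+2|e'|.$$
Since also $|\psi-f_l|\le2$, we get $(n_l+\sigma')\,\mathbb E|\psi-f_l|\le6\sigma'$. The second moment is at most twice the first, and $\sigma'/(n_l+\sigma')\le2^j\omega_l$. $\square$

**Proof of Theorem 5.1.** Put $\bar f_l=\mathbb E_Z\,\psi((n_l,s_l)+\sigma Z)$.

*The base forest.* At level $j<J$, the two terms of $V_l$ have noise levels $2^j\sigma$ and $2^{j+1}\sigma$. Their expectations therefore telescope over $j$.

Lemma 7.1 gives $\mathbb EV_l^2\le72\cdot2^j\omega_l$ for $j<J$. The same bound holds at level $J$, where $V_l^2\le1\le2^{J+1}\omega_l$. Since the trees are independent,

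$$\mathbb E[G(x)\mid S_1]=\mathbb E_T\bar f_{l_T(x)},\qquad\operatorname{Var}[G(x)\mid S_1]\le\frac{216}{k}\,\mathbb E_T\,\omega_{l_T(x)}.\tag{4}$$

*The residual.* Let $r_l=f^*_l-\bar f_l$. In the empirical mode $f_l^*=f_l$. In the generalization mode, given $T$ and $n_l$, the labels in $l$ are independent with mean $f_l^*$. Thus
$$\mathbb E[(f_l^*-f_l)^2\mid T,n_l]\le\frac2{n_l+1}\le2\omega_l.$$
Lemma 7.1 gives $(f_l-\bar f_l)^2\le12\omega_l$. In both modes, therefore, $\mathbb E[r_l^2\mid T,n_l]\le28\omega_l$.

*The correction.* The numbers $|\tilde n_l|+\sigma$ and $n_l+\sigma$ are within a factor $1+|Z|$ of each other. Averaging over this noise gives

$$\mathbb E\,u_l^2\le2\omega_l,\qquad\mathbb E\,u_l^{-2}\le2/\omega_l.\tag{5}$$

Round $r_l/u_l$ randomly to an adjacent integer $z^*_l$, preserving its expectation. Rounding adds variance at most $1/4$. Given $T$ and $n_l$, the variables $r_l$ and $u_l$ are independent. Hence
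$$\mathbb E[(z_l^*)^2\mid T,n_l]\le57,\qquad\mathbb E[(u_lz_l^*)^2\mid T,n_l]\le29\omega_l.$$
The first inequality proves the bound on $\|z^*\|_2^2$.

Given $S_1$ and $X$, the value $R_{z^*}(X)$ is an average of $k$ independent terms with mean $\mathbb E_Tr_{l_T(X)}$, and it is independent of $G(X)$. By (4), $G(X)+R_{z^*}(X)$ has conditional mean $F(X)$. Its mean squared error is at most $(216+29)\,\mathbb E\omega_{l_T(X)}/k$. Apply (3). $\square$

### 7.2 Upper bounds

**Proof of Theorem 5.2.** If $H_{z^*}$ misclassifies a point with $yF(x)\ge2\delta$, then $|G+R_{z^*}-F|\ge2\delta$ at that point. Theorem 5.1 and Markov's inequality give

$$\mathbb E\,err(H_{z^*})\le1-\mu+\frac{62\,\sigma L}{k\delta^2|S_1|}.\tag{6}$$

Let $\pi(z)=3^{-kL}2^{-\|z\|_1}$, a probability distribution on $\mathbb Z^{kL}$. Integer vectors satisfy $\|z\|_1\le\|z\|_2^2$, so $\mathbb E\ln(1/\pi(z^*))\le41kL$.

The distribution $Q$ used in the selection step satisfies

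$$\tau\,\mathbb E_Q\mathrm{mis}+\mathrm{KL}(Q\|\pi)=-\ln\mathbb E_\pi e^{-\tau\,\mathrm{mis}}\le\tau\,\mathrm{mis}(z^*)+\ln\frac1{\pi(z^*)}.\tag{7}$$

In both modes, $\mathbb E\,\mathrm{mis}(z^*)=|S_2|\,\mathbb E\,err(H_{z^*})$. Dropping the nonnegative KL term and using (6) proves the empirical bound.

For the generalization bound, condition on $S_1$ and the two forests. Define
$$A(z)=|S_2|(1-e^{-\tau})\,err(H_z)-\tau\,\mathrm{mis}(z).$$
For fixed $z$, the count $\mathrm{mis}(z)$ is binomial, so $\mathbb E_{S_2}e^{A(z)}\le1$. The variational inequality for relative entropy gives
$$\mathbb E_QA\le\mathrm{KL}(Q\|\pi)+\ln\mathbb E_\pi e^A.$$
The last term has nonpositive expectation by Jensen's inequality. Combining with (7),
$$\mathbb E\,err_2\le\frac{\tau}{1-e^{-\tau}}\Big(\mathbb E\,err(H_{z^*})+\frac{41kL}{\tau|S_2|}\Big).$$
Now use (6), $\tau/(1-e^{-\tau})\le1+\tau$, and $|S_1|,|S_2|\ge n/3$. $\square$

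Theorem 5.3(a) follows by substitution. Under (2),
$$\mathcal E=\frac{2^h}{\eta n}\Big(\frac{27\sqrt\Lambda}{\sqrt k\,\delta^2}+4k\Big),$$
and the stated choice of $k$ proves Theorem 5.4.

**Proof of Theorem 5.6.** Build the two forests with $k=\lceil\delta^{-4/3}\rceil$ and $\sigma$ as in (2). Write $R_z(x)/\delta=\langle z,\phi(x)\rangle$ and put $\mathcal E_1=\sigma L/(nk\delta^2)$. By (3) and (5), $\mathbb E\|\phi(X)\|_2^2\le2\mathcal E_1$.

For real vectors $z$, consider the convex function
$$\mathcal L(z)=\frac1n\sum_{(x,y)\in S:\ \|\phi(x)\|_2\le1}\Big(1-\frac{y(G(x)+R_z(x))}\delta\Big)_+.$$
Each summand is $1$-Lipschitz, and $err(H_z)\le\mathcal L(z)+\mathbb P_X(\|\phi(X)\|_2>1)$. From $(v-1)_+\le v^2/4$ and Theorem 5.1,
$$\mathbb E\mathcal L(z^*)\le\mathbb E_{\mathcal D}(2-yF/\delta)_++62\mathcal E_1.$$

Starting at $0$, run $n^2$ steps of subgradient descent on $\mathcal L$. Add Gaussian noise of standard deviation $s=12\sqrt\Lambda/\eta$ to each subgradient, and use step size $\gamma=1/(sn)$. Each query has sensitivity $2/n$, so this stage is $(\eta/2,\beta/2)$-private by Lemma 3.1.

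Output $H_{\bar z}$, where $\bar z$ is the average iterate. Telescoping the squared distance to $z^*$ gives
$$\mathbb E\mathcal L(\bar z)-\mathbb E\mathcal L(z^*)\le\frac{\mathbb E\|z^*\|_2^2}{2\gamma n^2}+\frac\gamma2(1+kLs^2)\le\frac{30kLs}n.$$
Both this term and $\mathcal E_1$ are $O(2^h\sqrt\Lambda/(\eta n\delta^{4/3}))$. The forests contain $O(kn^{\log_23})$ trees, so the running time is polynomial. $\square$

### 7.3 Lower bound on the empirical error

We prove Theorem 5.5(a) by constructing a random dataset.

**Parameters.** We choose small positive constants in the order $\lambda,c_1,c_2,\delta_0$, depending only on $\Gamma$. We take $1/\lambda$ to be an integer, at least $10$.

Replacing $\Lambda$ by $\min\{\Lambda,c_2\delta^{-2}\}$ weakens the privacy requirement and reduces $\alpha$ by at most a constant factor. We may therefore assume $\Lambda\le c_2\delta^{-2}$. Set
$$d=\lfloor c_1\Lambda^{1/3}\delta^{-4/3}\rfloor,\quad t=\Big\lfloor\frac{\sqrt{d/\Lambda}}{20}\Big\rfloor,\quad g=\Big\lfloor\frac\Lambda{4\eta}\Big\rfloor,\quad N=\Big\lfloor\frac{\lambda d}{200\eta}\Big\rfloor,$$
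$$q=\frac{\lambda tg}N,\qquad B=\lceil\lambda2^h\rceil.$$

The choices below make all arguments of the floors at least $1$. Up to absolute constant factors we then have
$$q\asymp\sqrt{\Lambda/d},\qquad q/d\asymp c_1^{-3/2}\delta^2,\qquad d/\Lambda\gtrsim c_1c_2^{-2/3}.$$
Taking $c_1$, then $c_2$, then $\delta_0$ small enough ensures, respectively, the three lines of

$$\begin{gathered}\lambda^{3/2}\sqrt{q/d}\ge6\delta;\\ t\ge\lambda^{-2},\qquad tg\le\lambda N;\\ qd\ge\lambda^{-2},\qquad N\ge\lambda^{-2}/\delta,\qquad\Lambda\ge2\ln(1/\delta)\ge16.\end{gathered}\tag{8}$$

Note also that $d\le\delta^{-2}$ and $\bar\beta\le e^{-\Lambda}\le\delta^2$.

**Blocks.** The dataset has $B$ independent blocks, named by distinct vectors $b\in\mathbb F_2^h$. Every point in a block has a *profile* in $\{-1,0,1\}^d$ and a label. Its *mirror image* lies in the same block and has the opposite profile and label.

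For each block, draw a secret $p$ uniformly from $[-1,1]^d$. Then add the following points.

- **Witnesses.** Draw $\zeta^1,\dots,\zeta^t\in\{-1,1\}^d$ with independent coordinates and $\mathbb E[\zeta^i\mid p]=p$. Insert $g$ copies of $(\zeta^i,+1)$ and $g$ copies of its mirror image.
- **Targets.** Repeat the following independently $N$ times. Draw $\xi$ with independent coordinates, equal to $1$ and $-1$ with probability $q/2$ each and to $0$ otherwise. Draw its label according to
$$\mathbb P(y\mid\xi,p)=\frac{1+y\tanh(U/\lambda)}2,\qquad U=\frac{\langle p,\xi\rangle}{\sqrt{qd}}.$$
Insert $(\xi,y)$ and its mirror image. We call both points targets. Given $p$, they have the same distribution.

The blocks contain at most $4BN\le\alpha n/50\le n/50$ points. Divide the remaining positions as evenly as possible between two *fillers*. One consists of points labeled $+1$ and the other of points labeled $-1$. All filler points have profile $0$. Call the resulting dataset $S$.

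**Attributes.** There are two kinds.

- A *content attribute* $(j,\varepsilon)\in[d]\times\{-1,1\}$ indicates whether coordinate $j$ of the profile equals $\varepsilon$.
- An *address attribute* $(a,e_+,e_-)\in\mathbb F_2^h\times\{0,1\}^2$ equals $\langle a,b\rangle$ on block $b$, and $e_\pm$ on the two fillers.

Repeat each content attribute $2^{h+2}$ times and each address attribute $2d(h/\lambda-1)$ times. Then $m=2^{h+3}dh/\lambda$, and a uniform attribute is a content attribute with probability $\lambda/h$.

**Two estimates for targets.** Unconditionally, $U$ is a sum of independent symmetric variables, with $\mathbb EU^2=1/3$ and $\mathbb EU^4\le8/15$. Hölder's inequality gives $\mathbb E|U|\ge1/4$. The Berry–Esseen theorem gives $\mathbb P(|U|\le v)\le C(v+1/\sqrt{qd})$.

Given $U$, the label differs from its sign with probability at most $e^{-2|U|/\lambda}$. Consequently

$$\mathbb E[yU]\ge\tfrac14-\tfrac\lambda e\ge\tfrac15,\qquad\mathbb P\big(yU\le3\sqrt\lambda\big)\le C\sqrt\lambda.\tag{9}$$

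We first show that the forest of $S$ gives almost all targets the required margin.

**Lemma 7.2.** $\ \mathbb E(1-\mu)\le C\sqrt\lambda\cdot2BN/n$.

*Proof.* The witnesses number $2Btg\le\lambda\cdot2BN$, so we may disregard them.

Each filler has at least $0.48n$ points. The root separates the two fillers with probability at least $0.4$. In that case the mean label in a filler's leaf, multiplied by the filler's own label, is at least $0.9$. In every case it is at least $-0.05$. Thus all filler points satisfy $yF\ge0.3\ge2\delta$.

Fix a target $x=(b,\xi)$ with label $y$. Obtain $S'$ by deleting it and its mirror image. If the fillers have different sizes, also delete one point of the larger one. Then $\xi$ is independent of $(p,S')$. Write $F_S$ and $F_{S'}$ for the scores of the two datasets.

*Step 1: the deletion matters for few targets.* Deleting at most three points from a leaf of size $v$ changes its mean by at most $6/v$. Therefore
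$$|F_S(x)-F_{S'}(x)|\le6\,\mathbb E_T\frac1{|S\cap l_T(x)|}.$$
The right side sums to at most $6L$ over all points of $S$. So the difference exceeds $\delta$ for at most $6L/\delta\le3\lambda\cdot2BN$ targets, by (8).

*Step 2: the main contribution.* Let $\rho$ be the number of content attributes on the path of $x$, so that $\mathbb E\rho=\lambda$. Let $E$ be the event that $\rho=1$ and the address attributes separate $b$ from every other block. We do not require separation from the fillers. Then
$$\mathbb P(E)\ge\lambda(1-\lambda)\big(1-(B-1)2^{1-h}\big)\ge\lambda-3\lambda^2.$$
Given $E$, the content attribute $(j,\varepsilon)$ is uniform and independent of the address attributes.

Let $N_j$ count the target pairs in block $b$ of $S'$ whose $j$th coordinate is nonzero. By mirror symmetry, exactly $M_j=tg+N_j$ points of this block have $j$th coordinate $\varepsilon$. Their label sum has the form $\varepsilon a_j$, where
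$$|a_j-tg\bar\zeta_j|\le N_j,\qquad\bar\zeta=\frac1t\sum_i\zeta^i.$$

If $\xi_j=\varepsilon$, the leaf of $x$ consists of these points, and its mean is $\varepsilon a_j/M_j$.

Otherwise, the leaf contains the rest of the block and possibly some fillers. The rest of the block has at least $N$ points and label sum $-\varepsilon a_j$. Exchanging $e_+$ and $e_-$ in all address attributes preserves the size of the leaf and negates the label sum of its fillers. The expected mean of the leaf is therefore $-\varepsilon a_j\kappa_j$. Here $\kappa_j\le1/N$ is the expected reciprocal size of the leaf, which does not depend on $\varepsilon$.

Sum over $\varepsilon$ and $j$. Coordinates with $\xi_j=0$ cancel, and the contribution of $E$ to $F_{S'}(x)$ is exactly
$$\frac{\mathbb P(E)}{2d}\langle\xi,\tilde p\rangle,\qquad\tilde p_j=\frac{a_j}{M_j}+a_j\kappa_j.$$

By (8),
$$|\tilde p_j-\bar\zeta_j|\le\frac{2N_j}{tg}+\frac{tg+N_j}N\le\lambda+\frac{3N_j}{tg}.$$
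The variable $N_j$ is binomial with mean at most $qN=\lambda tg$, and $\lambda tg\ge1$. Hence $\mathbb EN_j^2\le2(\lambda tg)^2$. Also $\mathbb E(\bar\zeta_j-p_j)^2\le1/t\le\lambda^2$. Together these give $\mathbb E(\tilde p_j-p_j)^2\le49\lambda^2$. By independence of $\xi$,

$$\mathbb E\langle\xi,\tilde p-p\rangle^2\le49\lambda^2qd.\tag{10}$$

*Step 3: all other paths.* Fix $S'$, and let $W(\xi)$ be the contribution of the complement of $E$ to $F_{S'}(b,\xi)$.

The dataset $S'$ is invariant under taking mirror images and exchanging the fillers. This operation negates every label. On attributes it corresponds to
$$(j,\varepsilon)\mapsto(j,-\varepsilon),\qquad(a,e_+,e_-)\mapsto(a,e_-,e_+),$$
which preserves their distribution and the event $E$. Hence $W(-\xi)=-W(\xi)$, and $W$ has mean zero.

Changing $\xi_j$ can change the leaf only if a content attribute on the path has index $j$. Condition on the kinds of the $h$ attributes and on the address attributes, which together determine $E$. Such an index then occurs with probability at most $\rho/d$. So changing one coordinate changes $W$ by at most
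$$\frac2d\,\mathbb E[\rho\,\mathbf 1_{E^c}]=\frac2d\big(\lambda-\mathbb P(E)\big)\le\frac{6\lambda^2}d.$$
Resampling a coordinate of $\xi$ changes it with probability at most $2q$. The Efron–Stein inequality gives

$$\mathbb EW^2\le36\lambda^4q/d.\tag{11}$$

*Step 4: conclusion.* By (10), (11) and $\mathbb P(E)\ge\lambda/2$,
$$F_{S'}(x)=\frac{\mathbb P(E)}2\sqrt{\frac qd}\,(U+\Delta),\qquad\mathbb E\Delta^2\le(31\lambda)^2.$$
By (9) and Markov's inequality, both $yU>3\sqrt\lambda$ and $|\Delta|\le\sqrt\lambda$ hold except with probability $C\sqrt\lambda$. In that case (8) gives
$$yF_{S'}(x)\ge\tfrac12\lambda^{3/2}\sqrt{q/d}\ge3\delta.$$
Together with Step 1, this proves the lemma. $\square$

We next show that no private learner can classify the targets nearly as well.

**Lemma 7.3.** *An $(\eta,\beta)$-private learner run on $S$ misclassifies each target with probability at least $1/2000$.*

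*Proof.* Fix a block, and let $H(\xi)$ be the output classifier restricted to it. Define
$$\hat p=q^{-1/2}\,\mathbb E_\xi[H(\xi)\,\xi],$$
where $\xi$ is a fresh target profile. The functions $\xi_j/\sqrt q$ are orthonormal, so $\|\hat p\|_2\le1$. For a fresh target,

$$\mathbb E[H(\xi)U]=\mathbb E\langle\hat p,p\rangle/\sqrt d.\tag{12}$$

*Step 1: a fingerprinting identity.* The function $Q_j(p)=\mathbb E[\hat p_j\mid p]$ is a finite linear combination of likelihoods, so it is smooth. Integration by parts on $[-1,1]$ gives
$$2\,\mathbb E[p_jQ_j]=\mathbb E[(1-p_j^2)\,\partial_jQ_j].$$
The logarithmic derivatives of the likelihood factors satisfy
$$(1-p_j^2)\,\partial_j\ln\frac{1+\zeta^i_jp_j}2=\zeta_j^i-p_j,\qquad\partial_j\ln\mathbb P(y\mid\xi,p)=\frac{(y-\tanh(U/\lambda))\,\xi_j}{\lambda\sqrt{qd}}.$$
Let $(\xi^r,y_r)$ be the $N$ independent target draws in this block, with corresponding values $U_r$. Summing over $j$ gives

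$$2\,\mathbb E\langle\hat p,p\rangle=\sum_{i=1}^t\mathbb E\Phi_i+\sum_{r=1}^N\mathbb E\Psi_r,\tag{13}$$

where
$$\Phi_i=\langle\hat p,\zeta^i-p\rangle,\qquad\Psi_r=\frac{y_r-\tanh(U_r/\lambda)}{\lambda\sqrt{qd}}\sum_j(1-p_j^2)\,\hat p_j\,\xi^r_j.$$

*Step 2: witnesses.* Resample $\zeta^i$ given $p$ in the learner's input. This changes at most $2g$ records, and $2g\eta\le\Lambda/2$. Define $\Phi_i'$ using the new output and the original $\zeta^i$.

These two are independent given $p$. Hoeffding's inequality gives $\mathbb P(\Phi_i'>v)\le e^{-v^2/2}$ for $v\ge0$. Applying (1) conditionally on $p$ and both datasets, and then averaging,
$$\mathbb P(\Phi_i>v)\le e^{\Lambda/2}\big(e^{-v^2/2}+e^{-\Lambda}\big).$$
We have $|\Phi_i|\le2\sqrt d\le2/\delta$ and $e^{-\Lambda/2}\le\delta$. Integrating the tail from $\sqrt\Lambda$ yields

$$\mathbb E\Phi_i\le\sqrt\Lambda+\Lambda^{-1/2}+2\le2\sqrt\Lambda.\tag{14}$$

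*Step 3: targets.* Resample the $r$th target pair given $p$. Define $\Psi_r'$ using the new output and the original $(\xi^r,y_r)$. Conditional independence gives
$$\mathbb E\Psi_r'=0,\qquad\mathbb E(\Psi_r')^2\le\frac1{\lambda^2d}.$$
Both $|\Psi_r|$ and $|\Psi_r'|$ are at most $K=2\|\xi^r\|_2/(\lambda\sqrt{qd})$, and $\mathbb EK\le2/\lambda$.

Condition on $p$ and both datasets, which differ in at most two records. By (1), the probabilities $P,P'$ of any output event satisfy $|P-P'|\le7\eta(P'+\bar\beta)$. Integrate the positive and negative tails up to $K$, and then remove the conditioning. This gives

$$\mathbb E\Psi_r\le7\eta\big(\mathbb E|\Psi_r'|+2\bar\beta\,\mathbb EK\big)\le\frac{7\eta}\lambda\Big(\frac1{\sqrt d}+4\delta^2\Big)\le\frac{14\eta}{\lambda\sqrt d}.\tag{15}$$

*Step 4: conclusion.* By (12)–(15) and the definitions of $t$ and $N$,
$$\mathbb E[H(\xi)U]\le t\sqrt{\frac\Lambda d}+\frac{7\eta N}{\lambda d}\le\frac1{20}+\frac7{200}<\frac1{10}.$$
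For a fresh target, (9) and the Cauchy–Schwarz inequality now give
$$\frac1{10}\le\mathbb E[(y-H(\xi))U]\le2\sqrt{\mathbb P(H(\xi)\ne y)/3}.$$
So a fresh target is misclassified with probability at least $3/400$.

Finally, take a target in $S$ and resample its pair in the learner's input. The original target is fresh for this new run. By (1) with $r=2$, its probability of being misclassified in the original run is at least $3/(400e^2)-\bar\beta\ge1/2000$. $\square$

**Proof of Theorem 5.5(a).** Choose $\lambda$ so that $\Gamma C\sqrt\lambda\le1/4000$, with $C$ from Lemma 7.2. Averaging over $S$ and the learner's coins, the two lemmas give
$$\mathbb E\big[err_1-\Gamma(1-\mu)\big]\ge\frac1{4000}\cdot\frac{2BN}n\ge c\alpha.$$
Some realization of $S$ attains at least this average. $\square$

### 7.4 Lower bounds on the generalization error

**Proof of Theorem 5.5(b).** Let $\mathcal K$ be a private learner for $n$ points. Define $\mathcal K'$ on datasets of size $3n$ by drawing $n$ records with replacement and running $\mathcal K$ on them. We claim that $\mathcal K'$ is $(\eta,\beta)$-private.

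Fix two neighboring datasets and an output event, with probabilities $P$ and $P'$. Let $P_0$ be its probability when the draws are made from the common positions only. The differing position is drawn $r\sim\mathrm{Bin}(n,1/(3n))$ times. Redraw those $r$ records from the common positions and apply (1). This gives
$$P+\bar\beta\le\mathbb E[e^{r\eta}]\,(P_0+\bar\beta)\le e^{2\eta/3}(P_0+\bar\beta),$$
$$P'+\bar\beta\ge\mathbb E[e^{-r\eta}]\,(P_0+\bar\beta)\ge e^{-\eta/3}(P_0+\bar\beta).$$
Hence $P+\bar\beta\le e^\eta(P'+\bar\beta)$, as claimed.

Apply part (a) to $\mathcal K'$, and let $\mathcal D$ be uniform on the resulting dataset. The expected empirical error of $\mathcal K'$ equals the expected generalization error of $\mathcal K$ on $\mathcal D$, and the two values of $\mu$ coincide. This proves (b) with $c/3$ in place of $c$. $\square$

**Proof of Theorem 5.3(b).** Put $D=\lceil2^h/(32\delta)\rceil$ and $a=\frac12\min\{1,D/n\}$.

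Take $D$ pairs of *light* points, each point of mass $a/(2D)$. The two points of a pair have opposite labels, and the orientation of each pair is uniformly random. Add two *heavy* points of mass $(1-a)/2$, labeled $+1$ and $-1$. Include one attribute for every binary assignment to these points that separates each light pair. The attributes do not depend on the orientations.

Consider the leaf of a point $x$, and a light pair not containing $x$. The pair has one point in the leaf with probability $2^{1-h}$, and none otherwise. Exchanging the values of its two points in all $h$ attributes preserves the mass of the leaf and negates the pair's contribution to the label sum. These contributions therefore cancel in $F(x)$. If $x$ is light, the contributions of the two heavy points cancel in the same way.

A light point never shares a leaf with its partner. Its leaf avoids both heavy points with probability $(1-2^{-h})^2\ge1/4$, independently of the other pairs. By Jensen's inequality,
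$$yF(x)=\mathbb E\,\frac{\mathcal D(x)}{\mathcal D(l_T(x))}\ge\frac14\cdot\frac1{1+(D-1)2^{1-h}}\ge2\delta.$$

Now let $x$ be heavy. If the other heavy point is in its leaf, their contributions cancel. Otherwise, which has probability at least $1/2$, the point $x$ carries at least half the mass of its leaf. So $yF(x)\ge1/4$. Thus $\mu=1$ for every choice of orientations.

Each light pair has mass at most $1/(2n)$, so it is absent from the sample with probability at least $1/2$. On an absent pair, any learner has expected error $1/2$ over the orientation. The expected total error is therefore at least
$$\frac a4\ge\frac1{256}\min\Big\{1,\frac{2^h}{n\delta}\Big\},$$
and some choice of orientations attains this bound. $\square$
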